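# Scheduling Optimism: The Exact Last-Iterate Complexity of Optimistic Mirror Descent in Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the last iterate of Optimistic Mirror Descent (OMD) can converge in unconstrained bilinear zero-sum games when the learning rate may vary over time. With a constant learning rate, the worst-case gradient norm decays like $t^{-1/2}$, and reaching distance $\varepsilon$ takes order $\kappa^2\log(1/\varepsilon)$ steps at condition number $\kappa$. For the update rule of Daskalakis, Ilyas, Syrgkanis and Zeng, we show that the optimal bounds over all nonnegative schedules are $\Theta(t^{-1/\beta})$ and $\Theta(\kappa^\beta\log(1/\varepsilon))$. Here $\beta\approx1.594$ is the root in $(1,2)$ of
$$\Gamma\Big(\frac{1-\beta}{2}\Big)\Gamma\Big(\frac{\beta}{2}\Big)=\Gamma\Big(-\frac{\beta}{2}\Big)\Gamma\Big(\frac{1+\beta}{2}\Big).$$
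The upper bounds are deterministic and hold at every iterate. The lower bounds hold even for schedules tuned to the game. We also characterize, by an integral test, the linear rates that one schedule can achieve on all games at once. The same results hold with $\beta$ replaced by $3/2$ for the other common time-varying form of OMD, and by $1$ when the learning rate is constant and the amount of optimism is scheduled.

## 1 Introduction

Simultaneous gradient descent diverges in zero-sum games as simple as $\min_x\max_y xy$. Averaging the iterates can restore convergence, but it is unattractive when the players are neural networks. Daskalakis et al. (2018) therefore proposed adversarial training with Optimistic Mirror Descent (Popov, 1980; Rakhlin & Sridharan, 2013).

Their main theorem concerns $\min_x\max_y x^TAy$ with $\|A\|\le1$. Let $\Delta_t$ be the squared gradient norm and $\gamma=\|(AA^T)^+\|$. For a small learning rate $\eta<1/(3\gamma^2)$, they prove
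$$\Delta_t\le(1-\eta^2/\gamma^2)\Delta_{t-1}+16\eta^3\Delta_0 ,$$
so the last iterate reaches a neighborhood of the equilibria.

Constant learning rates are now well understood. Liang & Stokes (2019) and Mokhtari et al. (2020) proved linear convergence. De Montbrun & Renault (2022) found the exact ratio, which gives order $\kappa^2\log(1/\varepsilon)$ iterations for $\kappa=\sqrt\gamma$. Uniformly over games, the gradient norm decays like $\Theta(t^{-1/2})$ (Golowich et al., 2020; Gorbunov et al., 2022; Cai et al., 2022).

Other algorithms are faster. Anchoring gives the optimal $O(1/t)$ rate (Yoon & Ryu, 2021), although anchored optimistic iterates can decay only polynomially even on $xy$ (Sohrabi et al., 2026). Shugart & Altschuler (2025) obtain optimal rates for gradient descent-ascent by giving the players steps of opposite signs, tuned to the horizon or to $\kappa$.

The closest work is that of Wu et al. (2026), who ask what positive step sizes alone can achieve. For extragradient they prove an anytime $O(t^{-2/3+\epsilon})$ bound and an $\Omega(t^{-2/3-\epsilon})$ lower bound, as well as $O(t^{-1+\epsilon})$ with two step size sequences. For the optimistic method they report a randomized $O(t^{-0.577})$ rate. OMD is harder to analyze because it has memory: steps with different learning rates do not commute, even in a bilinear game.

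**Contributions.** Our main result settles the question for the update rule of Daskalakis et al. The optimal gradient-norm exponent is $1/\beta\approx0.6275$, and the optimal dependence on the condition number is $\kappa^\beta$. Upper and lower bounds match up to absolute constants.

Second, we find the price of not knowing $\kappa$. A single schedule can converge like $e^{-ct\rho(1/\kappa)}$ on all games, for some $c>0$, if and only if $\int_0^1\rho(\sigma)\sigma^{-1-\beta}d\sigma<\infty$.

Finally, we prove the same characterization for two other ways of scheduling OMD. In particular, take the constant learning rate $1/4$ and one fixed sequence of optimism weights. Then every iterate has gradient norm $O(1/t)$, and every game is solved in $O(\kappa\log^2(2\kappa)\log(1/\varepsilon))$ steps.

The use of power-law steps, of a Mellin integral to locate the critical exponent, and of a power-law distribution of hard games comes from Wu et al. Our main new ingredients are a comparison of every OMD schedule with constant ones, and an estimate for slowly varying schedules that works at the critical exponent itself. All results concern exact gradients in unconstrained bilinear games, and we do not optimize constants.

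## 2 Preliminaries: Bilinear Games and Optimistic Mirror Descent

We consider games $\min_x\max_y\ x^TAy+g_1^Tx+g_2^Ty$ that have an equilibrium and satisfy $\|A\|\le1$. A game is *$\kappa$-conditioned* if the nonzero singular values of $A$ lie in $[1/\kappa,1]$. Write $z=(x,y)$, let $z^*$ be the equilibrium closest to the initial point $z_0$, and let $R=\|z_0-z^*\|$. The gradient field is
$$F(z)=(Ay+g_1,\,-A^Tx-g_2)=J(z-z^*),\qquad J=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}.$$
Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such factors.

### 2.1 Constant vs Scheduled Parameters

Given learning rates $\eta_t\ge0$ and optimism weights $\zeta_t\ge0$, OMD sets $z_{-1}=z_0$ and
$$z_t=z_{t-1}-\eta_tF(z_{t-1})-\zeta_t\big(F(z_{t-1})-F(z_{t-2})\big).\tag{1}$$
For $\eta_t=\zeta_t=\eta$ these are the dynamics of Daskalakis et al., up to a shift of one step. We study three scheduling rules and attach an exponent $b$ to each.

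| Rule | Constraint | Exponent $b$ |
|---|---|---|
| (S) standard | $\zeta_t=\eta_t$ | $\beta$ |
| (L) lagged | $\zeta_t=\eta_{t-1}$, with $\eta_0=0$ | $3/2$ |
| (O) scheduled optimism | $\eta_t=1/4$ | $1$ |

Rule (S) is the update $z_t=z_{t-1}-2\eta_tF(z_{t-1})+\eta_tF(z_{t-2})$ and is our main object. Rule (L) is the time-varying form used by Rakhlin & Sridharan (2013) and Malitsky & Tam (2020). Rule (O) is a time-varying case of the generalized optimistic method of Mokhtari et al. (2020).

### 2.2 Error Polynomials

Define real polynomials by $Z_{-1}=Z_0=1$ and
$$Z_t(s)=(1+\eta_ts)Z_{t-1}(s)+\zeta_ts\big(Z_{t-1}(s)-Z_{t-2}(s)\big).\tag{2}$$
Then $Z_t(0)=1$, $\deg Z_t\le t$, and $z_t-z^*=Z_t(-J)(z_0-z^*)$. The matrix $J$ is skew-symmetric and $z_0-z^*\perp\ker J$. Hence in a $\kappa$-conditioned game
$$\|z_t-z^*\|\le R\max_{1/\kappa\le\sigma\le1}|Z_t(i\sigma)|,\qquad \|F(z_t)\|\le R\max_{1/\kappa\le\sigma\le1}\sigma|Z_t(i\sigma)|.\tag{3}$$
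If $A=\operatorname{diag}(\sigma_j)$ with $\sigma_j>0$, $g_1=g_2=0$, $x_0=(\sqrt{w_j})_j$ and $y_0=0$, then
$$\|z_t-z^*\|^2=\sum_jw_j|Z_t(i\sigma_j)|^2.\tag{4}$$

## 3 An Illustrative Example: A Single Singular Value

Consider the game $\sigma xy$ under rule (S) with a constant rate $\eta$. The characteristic roots of (2) are $\Lambda(i\eta\sigma)$ and $\lambda(i\eta\sigma)$, where
$$\Lambda(s)=\tfrac12+s+\sqrt{\tfrac14+s^2},\qquad\lambda(s)=\tfrac12+s-\sqrt{\tfrac14+s^2}.$$
We use the principal square root for $\operatorname{Re}s>0$ and extend it by continuity. Thus $\Lambda+\lambda=1+2s$ and $\Lambda\lambda=s$, and
$$\begin{aligned}|\Lambda(ix)|^2,\ |\lambda(ix)|^2&=\tfrac12\big(1\pm\sqrt{1-4x^2}\big)&&(0\le x\le\tfrac12),\\ \Lambda(ix),\ \lambda(ix)&=\tfrac12+i\big(x\pm\sqrt{x^2-1/4}\big)&&(x\ge\tfrac12).\end{aligned}\tag{5}$$

Under rule (L), the two rates $(h,0)$ perform one extragradient step and multiply $Z$ by $1+hs+h^2s^2$. For that rule we define instead $\Lambda(s)=1+s+s^2$. For both rules, put
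$$f(x)=\log|\Lambda(ix)|.$$

The function $f$ is negative for small $x$ and positive for large $x$. A long step therefore helps small singular values and hurts large ones. If the effects of different steps simply added up, rates with density proportional to $h^{-1-b}$ would have net effect proportional to $\sigma^b\int_0^\infty f(x)x^{-1-b}dx$. The best exponent would be the one at which this integral vanishes.

This calculation is only motivation, since the effects of OMD steps do not add up. The theorems of the next section show that its prediction is nevertheless exact.

## 4 Last-Iterate Convergence of Scheduled Optimistic Training

We first identify the exponent. All proofs are in Appendix A.

**Proposition 1.** *The equation $\Gamma(\frac{1-\beta}2)\Gamma(\frac\beta2)=\Gamma(-\frac\beta2)\Gamma(\frac{1+\beta}2)$ has a unique root $\beta\in(1,2)$. For each of the rules (S) and (L):*

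1. *The function $a(x)=x-\log\Lambda(x)$ is first negative and then positive on $(0,\infty)$. It satisfies $a(x)\sim-x^2/2$ as $x\to0$, and $\int_0^\infty a(x)x^{-1-b}dx=0$.*
2. *The continuous function $f$ first decreases and then increases. It satisfies $-x^2\le f(x)\le-x^2/4$ on $[0,1/4]$, $f(x)\asymp\log x$ for large $x$, and $\int_0^\infty f(x)x^{-1-b}dx=0$.*

In the following statements, fix any of the three rules and let $b$ be its exponent.

**Theorem 1 (Last-Iterate Convergence of Scheduled OMD).** *Let $\rho:(0,\infty)\to[0,\infty)$ be nondecreasing, with*
$$\int_0^\infty\rho(\sigma)\sigma^{-1-b}\,d\sigma\le1.$$
*There is a deterministic infinite schedule, depending only on $\rho$, such that for every $\kappa\ge1$, every $\kappa$-conditioned game, every $z_0$ and every $t\ge1$,*
$$\|z_t-z^*\|\le CR\,e^{-ct\rho(1/\kappa)},\qquad\|F(z_t)\|\le CR\,t^{-1/b}e^{-ct\rho(1/\kappa)}.$$

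Two choices of $\rho$ are of particular interest.

- If $\kappa$ is known, take $\rho(\sigma)=\kappa^{-b}\mathbf 1\{\sigma\ge1/\kappa\}$. Distance $\varepsilon R$ is reached in $O(\kappa^b\log(1/\varepsilon))$ steps.
- If $\kappa$ is unknown, take $\rho(\sigma)=\sigma^b/(4\log^2(2/\sigma))$ on $(0,1]$, extended as a constant. One schedule then needs $O(\kappa^b\log^2(2\kappa)\log(1/\varepsilon))$ steps for all $\kappa$ simultaneously.

Both schedules satisfy $\|F(z_t)\|\le CRt^{-1/b}$ on every game at every time.

**Theorem 2 (Optimality).**

*(a) For every $T\ge1$ and $\kappa\ge2$, there are a $\kappa$-conditioned game with at most $T+1$ variables per player and an initial point with $R=1$ such that every schedule satisfies*
$$\|z_t-z^*\|\ge c\,e^{-Ct/\kappa^b}\qquad\text{for all }t\le T.$$
*For $\kappa=2T^{1/b}$, every schedule has $\|F(z_T)\|\ge cT^{-1/b}$.*

*(b) Let $\rho:(0,1]\to[0,\infty)$ and $B:[1,\infty)\to[1,\infty)$ be nondecreasing. Suppose that one schedule satisfies $\|z_t-z^*\|\le B(\kappa)Re^{-t\rho(1/\kappa)}$ for all $\kappa$, all $\kappa$-conditioned games, all $z_0$ and all $t$. Then $\int_0^1\rho(\sigma)\sigma^{-1-b}d\sigma\le C$.*

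In part (a) the game is fixed before the schedule, so the bound covers adaptively chosen nonnegative parameters. Part (b) shows that some loss for not knowing $\kappa$ is unavoidable: even $\rho(\sigma)=c\sigma^b/\log(2/\sigma)$ is unattainable.

## References

- R. Barnard, W. Dayawansa, K. Pearce, D. Weinberg. Polynomials with nonnegative coefficients. *Proc. AMS*, 1991.
- Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
- C. Daskalakis, A. Ilyas, V. Syrgkanis, H. Zeng. Training GANs with optimism. *ICLR*, 2018. arXiv:1711.00141.
- É. de Montbrun, J. Renault. Optimistic gradient descent ascent in zero-sum and general-sum bilinear games. arXiv:2208.03085, 2022.
- N. Golowich, S. Pattathil, C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS*, 2020.
- E. Gorbunov, A. Taylor, G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. *NeurIPS*, 2022.
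- T. Liang, J. Stokes. Interaction matters: a note on non-asymptotic local convergence of generative adversarial networks. *AISTATS*, 2019.
- M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.*, 1993.
- Y. Malitsky, M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 2020.
- A. Mokhtari, A. Ozdaglar, S. Pattathil. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: proximal point approach. *AISTATS*, 2020.
- A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- L. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.
- A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
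- H. Shugart, J. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
- M. Sohrabi, J. You, S. Lacoste-Julien, E. Gorbunov, G. Gidel. Accelerated and stable convergence with anchored generalized optimistic method. arXiv:2606.21528, 2026.
- Y. Wu, W. Zheng, Y. Cai, H. Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, 2026.
- T. Yoon, E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Physics*, 1953.

## A Last-Iterate Convergence of Scheduled OMD in the Bilinear Case

Sections A.1 and A.2 prove the two theorems. The proofs of Proposition 1 and of the supporting estimates are collected in Section A.3.

### A.1 Proof of Theorem 1

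An *epoch* is a nonempty finite schedule that ends with $\eta=0$ under (S) or (L), or begins with $\zeta=0$ under (O). When epochs are concatenated, the optimism term in (1) vanishes at the first step of each one. Their error polynomials therefore multiply.

**Lemma 1.** *There is an absolute constant $C_0$ such that, for every integer $n\ge1$, some epoch of length at most $C_0n$ has the following properties for all $\sigma\in(0,1]$. Every prefix satisfies $|Z_t(i\sigma)|\le C_0$, and the whole epoch satisfies*
$$|Z(i\sigma)|\le\min\{1,\,1/(n^{1/b}\sigma)\}.$$

*Proof of Theorem 1.* We interleave epochs of all dyadic sizes, in the spirit of universal restart strategies (Luby et al., 1993). For $l\ge0$, let $E_l$ be the epoch for $n=2^l$. Put $\sigma_l=2^{1-l/b}$ for $l\in\mathbb Z$, and $\rho_l=\rho(\sigma_{l-1})$. By monotonicity,
$$\int_{\sigma_{l-1}}^{\sigma_{l-2}}\rho(\sigma)\sigma^{-1-b}d\sigma\ge\rho_l\frac{2^{l-2-b}}b\ge\frac{2^l\rho_l}{32}.$$
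Hence $\sum_{l\ge0}2^l\rho_l\le32$.

For each $l\ge0$ with $\rho_l>0$, create copies of $E_l$ with labels $1/\rho_l,2/\rho_l,\dots$. For every $l\ge0$, create one extra copy with label $2^l$. The copies with labels at most $u$ have total length at most $C_0(32u+2u)$. We can thus run all copies in order of their labels, breaking ties arbitrarily. By time $t$, all copies with labels at most $u=t/(34C_0)$ are complete.

Fix $\sigma\in(0,1]$ and choose $l$ with $\sigma_l\le\sigma<\sigma_{l-1}$. Each completed copy of $E_l$ contributes a factor at most $1/2$ to $|Z_t(i\sigma)|$. Not counting the extra one, there are at least $\lfloor u\rho(\sigma)\rfloor$ such copies.

If $u\ge1$, some completed extra copy has $n>u/2$ and contributes at most $\min\{1,C/(t^{1/b}\sigma)\}$. All other completed epochs contribute at most $1$, and the current one contributes at most $C_0$. Hence
$$|Z_t(i\sigma)|\le C\min\{1,\,1/(t^{1/b}\sigma)\}\,e^{-ct\rho(\sigma)}.$$
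This also holds for $u<1$, since then $t^{1/b}\sigma\le C$. The theorem follows from (3). ∎

*Proof of Lemma 1 for rules (S) and (L).* Let $\alpha=1/b\in(1/2,1)$. For integers $1\le K\le N$, let $\mathcal H(N,K)$ be the list consisting of $P=\lceil4N/(2\alpha-1)\rceil$ copies of $1/4$, followed by
$$\tfrac14(N/j)^\alpha,\qquad j=N,N-1,\dots,K+1.$$
Under (S) we use these as learning rates. Under (L) we follow each entry by a zero. Fix $\sigma\in(0,1]$ and set
$$\tau=N(\sigma/2)^b\le N/2,\qquad X=(\tau/K)^{2\alpha}.$$
Note that $\sigma\cdot\frac14(N/j)^\alpha=\frac12(\tau/j)^\alpha$. We use two estimates.

**Lemma 2.** *Under either rule, $\sum_{h\in\mathcal H(N,K)}f(\sigma h)\le-(cK-C)\log(1+X)$.*

**Lemma 3.** *Under (S), the error polynomial of $\mathcal H(N,K)$ satisfies*
$$\log|Z(i\sigma)|\le\sum_{h\in\mathcal H(N,K)}f(\sigma h)+C\log(2+K)\log(1+X).$$
*Moreover, $|Z_t(i\sigma)|\le C$ for $t\le P$.*

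Under (L) we have exactly $\log|Z(i\sigma)|=\sum_hf(\sigma h)$. So for both rules there is an absolute integer $K_0$ such that the polynomial of $\mathcal H(N,K)$ satisfies
$$|Z(i\sigma)|\le\frac1{1+X}\qquad\text{whenever }K_0\le K\le N.\tag{6}$$

Take $N=K_0n$ and run $\mathcal H(N,K_0)$, appending one zero rate under (S). The length is $O(n)$. At the end, $1+X=1+n^{2\alpha}\sigma^2/4\ge\max\{1,n^\alpha\sigma\}$, which gives the bound for the whole epoch.

Prefixes within the first $P$ entries are bounded by Lemma 3 under (S). Under (L) they are bounded because $f(\sigma/4)\le0$ and $|1+i\sigma/4|\le2$. Every longer prefix of the list is some $\mathcal H(N,K)$ with $K\ge K_0$, so (6) applies. Under (L), stopping in the middle of the next pair adds a factor $\sqrt{1+X/4}$, which (6) absorbs. ∎

*Proof of Lemma 1 for rule (O).* We place the roots of $Z$ directly, as in Young (1953), using pairs of steps, as in Shugart & Altschuler (2025). Put $w=1+s/2$. By (2), two steps with optimism weights $(0,m/4)$ multiply $Z$ by
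$$w+(1+m)(w-1)^2/4.$$
The first step alone multiplies it by $1+s/4$, so it suffices to bound prefixes made of whole pairs.

Let $s=i\sigma$, so that $|w|^2=1+\sigma^2/4$. For $m=7$ the factor has squared modulus
$$1-\tfrac34\sigma^2+\tfrac14\sigma^4\le1-\tfrac12\sigma^2\le|w|^{-4}.$$
For $m=\tan^2(\chi/2)$ the factor equals $(1+we^{i\chi})(1+we^{-i\chi})/(2+2\cos\chi)$.

Let $N=4n+1$. First run $2n+1$ pairs with $m=7$, which together contribute at most $|w|^{-N-1}$. Then run the pairs with $\chi=(2j-1)\pi/N$ for $j=1,\dots,2n$. Let $\Pi_k(w)$ be the product of the first $k$ of these latter factors.

By Gauss's $q$-binomial theorem with $q=e^{2\pi i/N}$, the polynomial $\Pi_k$ is a positive multiple of
$$\prod_{j=-k+1}^{k}\big(1+we^{i(2j-1)\pi/N}\big)=\sum_{r=0}^{2k}w^r\prod_{j=1}^r\frac{\sin(\pi(2k-j+1)/N)}{\sin(\pi j/N)}.$$
All coefficients are positive because $2k<N$. (Positivity of this kind is classical; see Barnard et al., 1991.) Since $\Pi_k(1)=1$ and $|w|\ge1$, we get $|\Pi_k(w)|\le|w|^{2k}$. Hence $|Z(i\sigma)|\le1$ after every pair.

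Finally, the roots of $\Pi_{2n}$ are the $N$-th roots of unity other than $1$. Therefore
$$|\Pi_{2n}(w)|=\frac{|w^N-1|}{N|w-1|}\le\frac{4|w|^N}{N\sigma},$$
and the whole epoch satisfies $|Z(i\sigma)|\le1/(n\sigma)$. ∎

### A.2 Proof of Theorem 2

The key inequality is an analogue of Bode's sensitivity integral in control theory. It says that contraction at some singular values must be paid for by expansion at others.

**Lemma 4.** *For each rule there is a probability density $k$ on $[1,\infty)$, with $k(v)\asymp v^{-1-b}$ on $[2,\infty)$, such that for every schedule, every $t$ and every $\delta>0$,*
$$\int_1^\infty\log|Z_t(i\delta v)|\,k(v)\,dv\ge-C.$$

*Proof of Theorem 2.* Fix $\delta\in(0,1/2]$. Write $|Z_t(i\sigma)|^2=Q(\sigma^2)$, where $Q$ is a polynomial of degree at most $t$.

For $y>1$, let $\omega_y$ be the harmonic measure on $[1/4,1]$ of the complement of this interval in the Riemann sphere, seen from $y$. The Green function of that domain with pole at infinity has the value $\operatorname{arccosh}((8y-5)/3)\le\log(6y)$ at $y$. Subtracting $t$ times the Green function from $\log|Q|$ gives a subharmonic function on the domain, including at infinity. Such a function is at most the harmonic average of its boundary values (Ransford, 1995). Thus
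$$\log Q(y)\le\int\log Q\,d\omega_y+t\log(6y).\tag{7}$$

Define a probability measure $\mu$ on $[\delta,1]$ as follows. Draw $v$ from $k$. If $\delta v\le1$, output $\delta v$. Otherwise output the square root of a sample from $\omega_{\delta^2v^2}$. This measure depends on neither $t$ nor the schedule, and it dominates $c\delta^b\sigma^{-1-b}d\sigma$ on $[2\delta,1]$. Lemma 4 and (7) give
$$\int\log|Z_t(i\sigma)|\,d\mu\ge-C-\frac t2\int_{1/\delta}^\infty\log(6\delta^2v^2)k(v)\,dv\ge-C-Ct\delta^b.\tag{8}$$

(a) Take $\delta=1/\kappa$. We turn $\mu$ into a finite instance, as is standard in polynomial lower bounds (cf. Nemirovsky, 1992). Apply Carathéodory's theorem to the compact curve $\{(\sigma^2,\dots,\sigma^{2T}):\sigma\in[\delta,1]\}$. It gives at most $T+1$ points $\sigma_j\in[\delta,1]$ and probability weights $w_j$ with the same even moments as $\mu$ up to order $2T$.

For the game in (4) and any $t\le T$, Jensen's inequality and (8) give
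$$\|z_t-z^*\|^2=\int|Z_t(i\sigma)|^2d\mu\ge e^{-C-Ct/\kappa^b}.$$
The gradient bound follows from $\|F(z_T)\|\ge\|z_T-z^*\|/\kappa$.

(b) Applied to the games $\sigma xy$, the hypothesis gives $|Z_t(i\sigma)|\le B(1/\delta)e^{-t\rho(\sigma)}$ on $[\delta,1]$. Insert this in (8), divide by $t$, and let $t\to\infty$. We obtain $\int\rho\,d\mu\le C\delta^b$, and hence $\int_{2\delta}^1\rho(\sigma)\sigma^{-1-b}d\sigma\le C$. Now let $\delta\to0$. ∎

To prove Lemma 4, we first bound $Z_t$ on the positive real axis, where no cancellation occurs. We then transfer the bounds to the imaginary axis.

**Lemma 5.** *Under (S) or (L), every schedule satisfies, for $x,\sigma\ge0$,*
$$\prod_{j\le t}(1+\eta_jx)\le Z_t(x)\le\prod_{j\le t}\Lambda(\eta_jx),\qquad|Z_t(i\sigma)|\le2\prod_{j\le t}(1+8\eta_j^2\sigma^2).$$

**Lemma 6.** *Let $b\in(1,2)$ and $\xi\in(0,1)$. Let $\nu$ be the probability measure $(b-1)x^{-b}dx$ on $[1,\infty)$, and set*
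$$k_\xi(\sigma)=\frac2\pi\int\Big(\frac1{\xi^2+\sigma^2}-\frac1{x^2+\sigma^2}\Big)\nu(dx).$$
*Every real polynomial $Z$ that is positive on $[0,\infty)$ satisfies*
$$\int_0^\infty\log|Z(i\sigma)|\,k_\xi(\sigma)\,d\sigma\ge\frac{\log Z(\xi)}\xi-\int\frac{\log Z(x)}x\,\nu(dx).$$

*Proof of Lemma 4 for rules (S) and (L).* Lemmas 5 and 6 give
$$\int_0^\infty\log|Z_t(i\sigma)|\,k_\xi(\sigma)\,d\sigma\ge\sum_{j\le t}\Phi(\eta_j),\tag{9}$$
where
$$\Phi(h)=\frac{\log(1+h\xi)}\xi-\int\frac{\log\Lambda(hx)}x\nu(dx).$$
We choose $\xi$ so that $\Phi$ is positive on $(0,\infty)$. By Proposition 1(1),
$$\Psi(h):=\int\frac{a(hx)}x\nu(dx)=-(b-1)h^b\int_0^ha(y)y^{-1-b}dy$$
is positive for $h>0$, and is asymptotic to a positive multiple of $h^2$ as $h\to0$. Hence $\Psi(h)\ge c_0h^2$ on $[0,24]$ for some $c_0>0$. Fix $\xi=\min\{c_0,1/6\}$.

For $h\le24$ we have $\Phi(h)\ge\Psi(h)-\xi h^2/2\ge c_0h^2/2$.

For $h\ge24$ we use three facts: $\Lambda(y)\le(1+y)^2$, the function $\log(1+hx)/x$ decreases in $x$, and $(1+h/6)^2\ge1+h$. They give
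$$\Phi(h)\ge6\log(1+h/6)-2\log(1+h)\ge\log(1+h).$$
Thus $\Phi(h)\ge c_1\log(1+8h^2)$ for all $h\ge0$ and some $c_1>0$.

Let $\delta_0=\min\{1,c_1\xi^2\}$. Since $0<k_\xi\le\xi^{-2}$, the last bound of Lemma 5 yields
$$\int_0^{\delta_0}\log|Z_t(i\sigma)|\,k_\xi(\sigma)\,d\sigma\le c_1\log2+\sum_{j\le t}\Phi(\eta_j).$$
Subtracting this from (9) shows that the integral over $[\delta_0,\infty)$ is at least $-c_1\log2$.

The function $k_\xi$ is positive and continuous, and for $\sigma\ge1$,
$$k_\xi(\sigma)\asymp\sigma^{-2}\int_1^\infty\frac{x^{2-b}}{x^2+\sigma^2}dx=\sigma^{-1-b}\int_{1/\sigma}^\infty\frac{y^{2-b}}{1+y^2}dy\asymp\sigma^{-1-b}.$$
So the density proportional to $k_\xi(\delta_0v)$ on $[1,\infty)$ proves the lemma for $\delta=\delta_0$. For general $\delta$, apply this case to the schedule multiplied by $\delta/\delta_0$, which obeys the same rule. ∎

*Proof of Lemma 4 for rule (O).* Take $k(v)=2/(\pi v\sqrt{v^2-1})$. Since $|Z_t(i\sigma)|$ is even in $\sigma$, the integral is the average of $\log|Z_t(i\delta/\cos\vartheta)|$ over $\vartheta\in[0,\pi]$. Each factor $1+rs$ of $Z_t$ contributes the average of
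$$\log|\cos\vartheta+i\delta r|-\log|\cos\vartheta|.$$
Jensen's formula for the polynomial $(w^2+2i\delta rw+1)/2$ on the unit circle shows that the first term has average at least $-\log2$. The average of $\log|\cos\vartheta|$ equals $-\log2$. So every contribution is nonnegative. ∎

### A.3 Omitted Proofs

*Proof of Proposition 1.* Differentiation gives
$$a'(x)=\Big(1-\frac1{\sqrt{1+4x^2}}\Big)\Big(1-\frac1{2x}\Big)\ \text{ for (S)},\qquad a'(x)=\frac{x(x-1)}{1+x+x^2}\ \text{ for (L)}.$$
Together with $a(0)=0$ and $a(x)\sim x$ at infinity, this proves the claims about the sign of $a$ and its behavior at $0$. Let $x_1$ be the positive zero of $a$.

For $p\in(1,2)$ put
$$G(p)=\int_0^\infty a(x)x^{-1-p}dx=\frac1p\int_0^\infty a'(x)x^{-p}dx.$$
Then $G(p)\to+\infty$ as $p\downarrow1$, and $G(p)\to-\infty$ as $p\uparrow2$. Also $x_1^pG(p)$ is strictly decreasing, because $a(x)\log(x/x_1)>0$ for $x\ne x_1$. So $G$ has exactly one zero.

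For (L), the substitution $x\mapsto1/x$ shows that $G(3/2)=0$. For (S), the substitution $y=2x$ gives $G(p)=2^{p-1}(I(p)-I(p+1))/p$, where for $1<p<3$
$$I(p)=\int_0^\infty\frac{1-(1+y^2)^{-1/2}}{y^p}dy=\frac1{p-1}\int_0^\infty\frac{y^{2-p}\,dy}{(1+y^2)^{3/2}}=-\frac{\Gamma(\frac{1-p}2)\Gamma(\frac p2)}{2\sqrt\pi}.$$
Thus $G(p)=0$ is exactly the stated equation for $\beta$.

The function $a(s)$ extends analytically to $\operatorname{Re}s>0$ and continuously to the boundary. It is $O(|s|^2)$ at zero and $O(|s|)$ at infinity. We may therefore rotate the contour in $G(b)=0$ to the positive imaginary axis, obtaining $\int_0^\infty a(ix)x^{-1-b}dx=0$. Taking real parts gives the integral identity for $f$.

The remaining claims follow from (5) for (S), and from $|\Lambda(ix)|^2=1-x^2+x^4$ for (L). In particular, both rules satisfy $1-1.1x^2\le|\Lambda(ix)|^2\le1-0.9x^2$ on $[0,1/4]$. ∎

*Proof of Lemma 2.* Let $\phi(r)=f(r^{-\alpha}/2)$ and $U(r)=\int_0^r\phi$. By Proposition 1(2) and a change of variables, $\phi$ is first positive and then negative, and $\int_0^\infty\phi=0$. Hence $U>0$ on $(0,\infty)$. Moreover $U(r)\asymp r\log(1/r)$ for small $r$, and $U(r)=-\int_r^\infty\phi\asymp r^{1-2\alpha}$ for large $r$. By continuity, $U(r)\ge cr\log(1+r^{-2\alpha})$ for all $r>0$. Therefore
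$$\tau U(K/\tau)\ge cK\log(1+X).$$

The total upward variation of $\phi$ on $[K/\tau,\infty)$ equals $-\min_{0\le x\le\sqrt X/2}f(x)$, which is at most $C\min\{1,X\}$. Comparing $\phi(j/\tau)$ with $\int_{j-1}^j\phi(y/\tau)dy$ thus gives
$$\sum_{j=K+1}^N\phi(j/\tau)\le\tau U(N/\tau)-\tau U(K/\tau)+C\log(1+X).$$
Finally,
$$\tau U(N/\tau)=-\int_N^\infty f\big(\tfrac\sigma4(N/y)^\alpha\big)dy\le\frac{N\sigma^2}{16(2\alpha-1)}\le\frac{P\sigma^2}{64}\le-Pf(\sigma/4).$$
The first $P$ entries of the list cancel this term, and the lemma follows. ∎

Lemmas 3 and 5 both use the following fact.

**Claim 1.** *Under (S), for every schedule and every $\sigma\ge0$, the ratios $q_t=Z_t(i\sigma)/Z_{t-1}(i\sigma)$ are well defined and satisfy $1/\sqrt2\le|q_t|\le1+8\eta_t^2\sigma^2$.*

*Proof.* Let $q_0=1$ and $y_t=2-1/q_t$. By (2), $q_t=1+i\eta_t\sigma y_{t-1}$. We show by induction that $0\le\operatorname{Im}y_t\le\operatorname{Re}y_t$. This holds for $y_0=1$.

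Write $i\eta_t\sigma y_{t-1}=u+iv$. The induction hypothesis gives $u\le0\le v$ and $u+v\ge0$. Hence $|q_t|\ge(1+u+v)/\sqrt2\ge1/\sqrt2$. Also
$$|q_t|^2y_t=1+3u+2u^2+2v^2+iv.$$
Its real part minus its imaginary part is $2(u+\frac12)^2+2(v-\frac12)^2+(u+v)\ge0$, which completes the induction.

Since $|y_{t-1}|\le2+\sqrt2\le4$ and $u\le0$, we also get $|q_t|^2\le1+16\eta_t^2\sigma^2$. ∎

*Proof of Lemma 3.* Write $\sigma\eta_t=\frac12(\tau/j_t)^\alpha$. The integer $j_t$ equals $N$ at first and then decreases by one at each step. Put $s_t=i\sigma\eta_t$, $\Lambda_t=\Lambda(s_t)$, $\Lambda_0=1$, and
$$\theta_t=\sqrt2\,|\lambda(s_t)|,\qquad v_t=|1/\Lambda_t-1/\Lambda_{t-1}|,\qquad e_t=|1/\Lambda_t-1/q_t|.$$

We have $q_t=1+2s_t-s_t/q_{t-1}$ and $\Lambda_t=1+2s_t-s_t/\Lambda_t$. Subtract these, and use $s_t=\Lambda_t\lambda(s_t)$ and Claim 1. This gives
$$|q_t/\Lambda_t-1|\le|\lambda(s_t)|(e_{t-1}+v_t),\qquad e_t=\frac{|q_t/\Lambda_t-1|}{|q_t|}\le\theta_t(e_{t-1}+v_t).$$
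Since $e_0=0$, unrolling the recursion yields
$$\log|Z(i\sigma)|-\sum_tf(\sigma\eta_t)\le\sum_t|q_t/\Lambda_t-1|\le\sum_tv_tM_t,\qquad M_t:=\sum_{t'\ge t}\theta_t\cdots\theta_{t'}.\tag{10}$$
All sums run over the steps of the list.

*Case 1: $\tau\le K/2$.* By (5), $\theta_t\le2\sigma\eta_t\le\sqrt X\le2^{-\alpha}$. Hence $M_t\le C\sqrt X$. The rates are monotone and $1/\Lambda(ix)$ is Lipschitz on $[0,2^{-1-\alpha}]$, so $\sum_tv_t\le C\sqrt X$. The right side of (10) is thus at most $CX\le C\log(1+X)$.

The same argument with $K=N$ applies to any prefix of the first $P$ steps. There $f(\sigma\eta_t)\le0$ and $X\le1/4$, which proves the second assertion of the lemma.

*Case 2: $\tau>K/2$.* Now the schedule may pass through $\sigma\eta=1/2$, where the two characteristic roots coincide. By (5), with $x=\sigma\eta_t$,
$$\theta_t^2=1-\sqrt{1-4x^2}\quad(x\le\tfrac12),\qquad\theta_t^2=\tfrac12+\tfrac12\big(2x+\sqrt{4x^2-1}\big)^{-2}\quad(x\ge\tfrac12).$$
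Since $|r^{-\alpha}-1|\ge c\min\{1,|r-1|\}$ for all $r>0$, it follows that
$$\theta_t\le\exp\Big(-c\min\{1,|j_t-\tau|/\tau\}^{1/2}\Big).\tag{11}$$

Fix $t$ and let $d=|j_t-\tau|$. Call a step $t'$ *bad* if $|j_{t'}-\tau|<\max\{d,1\}/2$, and *good* otherwise. Steps with $j_{t'}=N$ are good, because $\tau\le N/2$ implies $N-\tau\ge\max\{d,1/2\}$. Every other value of $j$ occurs at most once. There are two possibilities.

- If $d<1$, at most one step is bad.
- If $d\ge1$, at most $\lceil d\rceil\le2(\lfloor d/2\rfloor+1)$ steps are bad, while the first $\lfloor d/2\rfloor+1$ steps starting from $t$ are good.

In either case, at least $(t'-t)/3$ of the steps $t,\dots,t'$ are good. Using (11) and summing a geometric series, we get
$$M_t\le C\bigg(1+\sqrt{\frac\tau{1+|j_t-\tau|}}\bigg).$$
In particular $v_1M_1\le C$, because $j_1-\tau\ge\tau$.

Let $\psi(r)=1/\Lambda(ir^{-\alpha}/2)$. By (5), $\int_0^\infty|\psi'|<\infty$, and $|\psi'(r)|\le C|r-1|^{-1/2}$ on $[1/2,2]$. For $t\ge2$, either $v_t=0$, or $j_{t-1}=j_t+1$ and $v_t\le\int_{j_t/\tau}^{(j_t+1)/\tau}|\psi'|$. On that interval, $1+\tau|r-1|\le2(1+|j_t-\tau|)$. Therefore
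$$\sum_tv_tM_t\le C+C\int_0^\infty|\psi'(r)|\Big(1+\big(\tau^{-1}+|r-1|\big)^{-1/2}\Big)dr\le C\log(2+\tau).$$
Finally, since $\tau/K>1/2$,
$$\log(2+\tau)\le\log(2+K)+\log(1+\tau/K)\le C\log(2+K)\log(1+X).\qquad∎$$

*Proof of Lemma 5.* For $x\ge0$, induction in (2) shows that $Z_j(x)\ge(1+\eta_jx)Z_{j-1}(x)\ge Z_{j-1}(x)\ge1$. This proves the lower bound for both rules.

*Rule (S).* The bound on the imaginary axis follows from Claim 1. On the real axis we use a transfer-matrix bound of the kind familiar from the one-dimensional Ising model. Let
$$S=\begin{pmatrix}1&1\\1&2\end{pmatrix}\succ0,\qquad D_j=\operatorname{diag}(1,\eta_jx).$$
By (2), the vector $(Z_j,\,2Z_j-Z_{j-1})^T$ is multiplied by $SD_j$ at step $j$. It starts at $S(1,0)^T$. With the unit vector $u=S^{1/2}(1,0)^T$, we obtain
$$Z_t(x)=u^T(S^{1/2}D_tS^{1/2})\cdots(S^{1/2}D_1S^{1/2})\,u.$$
The $j$-th factor is positive semidefinite, with trace $1+2\eta_jx$ and determinant $\eta_jx$. Its norm is therefore $\Lambda(\eta_jx)$, which proves the upper bound.

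*Rule (L).* Put $s_j=\eta_js$ and $W_j=Z_j+s_j(Z_j-Z_{j-1})$. Then $W_0=1$, and (2) becomes
$$Z_j=W_{j-1}+s_jZ_{j-1},\qquad W_j=(1+s_j)W_{j-1}+s_j^2Z_{j-1}.$$
For $s=x\ge0$ we have $Z_j\le W_j$ for all $j$. Hence $W_j\le\Lambda(s_j)W_{j-1}$, which proves the upper bound.

For $s=i\sigma$, let $y=\eta_j\sigma$. At step $j$, the quantity $\max\{|W|,|Z|/2\}$ grows by a factor of at most
$$\max\{\sqrt{1+y^2}+2y^2,\ \tfrac12+y\}\le1+8y^2.$$
It starts at $1$, which proves the last bound. ∎

*Proof of Lemma 6.* For $x>0$ and $\operatorname{Re}p>0$, let $g(x,p)=\log|(x+\bar p)/(x-p)|$. Reflecting the right half-plane zeros of $Z$ across the imaginary axis preserves $|Z(i\sigma)|$. Poisson's formula for the reflected polynomial gives
$$\frac2\pi\int_0^\infty\frac{\log|Z(i\sigma)|}{x^2+\sigma^2}d\sigma=\frac1x\Big(\log Z(x)+\sum_pg(x,p)\Big),$$
where $p$ runs over the zeros of $Z$ with positive real part, counted with multiplicity. It thus suffices to prove that, for $\operatorname{Re}p>0$,
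$$H(p):=\frac{g(\xi,p)}\xi-V(p)\ge0,\qquad\text{where }V(p)=\int\frac{g(x,p)}x\nu(dx).$$

First let $p\ge1$ be real. Put $r(y)=\log\big|\frac{1+y}{1-y}\big|-2y$, which is nonnegative on $(0,1)$. In particular $g(\xi,p)/\xi\ge2/p$. Integration by parts and a standard principal value integral give
$$\int_0^\infty r(y)y^{-1-b}dy=\frac2b\,\mathrm{p.v.}\!\int_0^\infty\frac{y^{2-b}}{1-y^2}dy=\frac\pi b\tan\frac{\pi b}2<0.$$
Removing $(0,1/p)$ from the range only decreases this integral. Hence
$$V(p)=\frac2p+(b-1)p^{-b}\int_{1/p}^\infty r(y)y^{-1-b}dy\le\frac2p,$$
and $H\ge0$ on $[1,\infty)$.

Now let $\Omega=\{\operatorname{Re}p>0\}\setminus[1,\infty)$. The function $V$ is a difference of logarithmic potentials of bounded densities with finite logarithmic moments. It is therefore continuous on the closed half-plane and harmonic on $\Omega$. Since $g(\xi,\cdot)$ is superharmonic, $H$ is superharmonic on $\Omega$.

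The function $H$ vanishes on the imaginary axis. It also tends to zero at infinity, because $0\le g(x,p)\le g(x,|p|)$ and $V(|p|)\le2/|p|$ for $|p|\ge1$. The minimum principle now gives $H\ge0$ on $\Omega$. ∎
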